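\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{exmp}[theorem]{Example}

\newcommand{\B}{\mathcal{B}}
\newcommand{\FOUR}{\mathcal{FOUR}}
\newcommand{\ff}{\mathtt{f}}
\newcommand{\tr}{\mathtt{t}}
\newcommand{\lek}{\preceq_k}
\newcommand{\pair}[1]{\langle #1\rangle}
\newcommand{\lfp}{\mathrm{lfp}}
\newcommand{\gfp}{\mathrm{gfp}}
\newcommand{\KK}{\mathsf{KK}}
\newcommand{\WF}{\mathsf{WF}}
\newcommand{\CW}{\mathsf{CW}}
\newcommand{\FP}{\mathsf{FP}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Sy}{\mathcal{S}}
\newcommand{\SA}{\mathfrak{A}}
\newcommand{\SE}{\mathfrak{E}}
\newcommand{\go}[1]{\overset{#1}{\Longrightarrow}}
\newcommand{\goal}{\mathit{goal}}
\newcommand{\win}{\mathit{win}}

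\title{Expressive Power of the Closed World Assumption\\ over Finite Many-Valued Databases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent \emph{Well-founded semantics} extends Kripke-Kleene semantics by the closed world assumption. Loyer and Straccia isolated this extension, over bilattices, in an operator called the \emph{support}. On finite two-valued databases the support adds no expressive power, because the fixed-point alternation hierarchy collapses there.

We determine when this remains so. Consider function-free programs with first-order bodies over a distributive bilattice, and finite databases, without built-in order, whose facts take values in a given set containing `true' and `false'. If all these values obey the excluded middle, the support can be eliminated. If one of them does not, then each further application of the support yields new queries, no bounded number of applications attains the well-founded semantics, and the latter is only the second level of an infinite hierarchy. The separations hold against programs of any arity. They rest on a theorem of independent interest: for fixed-point formulae that are positive in the input relations, the alternation hierarchy is strict on finite structures.
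\end{abstract}

\section{Introduction}

\emph{Kripke-Kleene semantics}~\cite{Fitting85} accepts an atom as true or false only when the rules of a logic program force it. \emph{Well-founded semantics}~\cite{VRS} goes further. Following the \emph{Closed World Assumption} (CWA), it also declares false those atoms that could only be derived from one another. Fitting~\cite{Fitting91,Fitting93} carried both semantics over to \emph{bilattices}~\cite{Ginsberg}, where a fact may be unknown, contradictory, or true to a degree. In that setting Loyer and Straccia~\cite{LS} located the whole difference in one operator, the \emph{support}, which returns the falsehood that may safely be assumed. They proved that the stable models are the fixed-points of an operator $\Phi'_P$ that computes the support once and then reasons in the Kripke-Kleene way. The least of them is the well-founded model. The construction has since been adapted to other default assumptions~\cite{AWA} and related to approximation fixpoint theory for fuzzy programs~\cite{KHS}.

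Loyer and Straccia regard the support as the value that CWA adds to Kripke-Kleene semantics. It certainly changes the meaning of a given program. It is another matter whether it lets us express anything that a different program could not express without it. On finite two-valued databases it does not. There the well-founded semantics expresses the queries of fixed-point logic~\cite{VG}, and by Immerman's collapse theorem~\cite{Immerman,GS} each such query needs only one least fixed-point, which Kripke-Kleene semantics supplies. Schlipf~\cite{Schlipf} did separate the two semantics, but by means of infinite structures. These results do not cover the case for which bilattices were introduced, namely finite data that are incomplete, inconsistent or graded.

The purpose of this study is to settle that case. We consider function-free programs with first-order bodies over a distributive bilattice, and finite databases without built-in order. Facts take values in a set $V$ that contains $\ff$ and $\tr$. Let $\KK$ and $\WF$ be the classes of queries expressible under the two semantics. Let $\CW_m$ be the class obtained from $m$ iterations of $\Phi'_P$, that is, from $m$ appeals to CWA. Let $\FP[0,j]$ be the class obtained from $j+1$ alternating fixed-points in the knowledge order, the innermost being a greatest one. We prove a dichotomy. If $b\vee\neg b=\tr$ for every $b\in V$, then $\KK=\CW_m=\WF=\FP[0,j]$ for all $m,j\ge1$. Otherwise
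\[
\KK\subsetneq\CW_1\subsetneq\CW_2\subsetneq\cdots\subsetneq\bigcup_m\CW_m\subsetneq\WF=\FP[0,1]\subsetneq\FP[0,2]\subsetneq\cdots .
\]
So once facts may be unknown, the amount of CWA that a semantics uses determines what it can express. Even graph reachability is then beyond Kripke-Kleene semantics, and the well-founded semantics no longer captures fixed-point logic. We also show that universal quantifiers can then no longer be removed from rule bodies.

The main step concerns ordinary finite structures. We prove that the collapse theorem fails at every level for formulae that are positive in the input relations. Positivity is known to be a real restriction in the finite~\cite{AG,Stolboushkin}, but to our knowledge this hierarchy theorem is new. The closest result is the strictness of the alternation hierarchy of the modal $\mu$-calculus~\cite{Bradfield,Arnold}. It does not apply here, since programs have predicates of any arity, equality and unrestricted quantifiers. Our contribution is a way to neutralize these features: all variables of a formula are driven by one common clock, so that the formula behaves like a finite automaton on words. The remaining ingredients are borrowed. Playing two winning strategies against each other along a word comes from the theory of good-for-games automata~\cite{BL}. The counters of our clocks are those of~\cite{BJW}. The final argument on nested loops goes back to Wagner~\cite{Wagner} and to Niwi\'nski and Walukiewicz~\cite{NW}.

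Section~\ref{s.prelim} fixes the notation and states the known results that we use. Section~\ref{s.main} contains the dichotomy and its consequences, and Section~\ref{s.concl} concludes. The hierarchy theorem for positive formulae is proved in the appendix.

\section{Preliminaries}\label{s.prelim}

\subsection{Lattices}

A monotone operator $F$ on a complete lattice has a least fixed-point $\lfp(F)$, which is also the least $z$ with $F(z)\preceq z$. Dually, it has a greatest fixed-point $\gfp(F)$, which is the greatest $z$ with $z\preceq F(z)$.

We need to nest such fixed-points. Let $F$ be a monotone operator on a finite product of complete lattices, each factor carrying a natural number, its \emph{rank}. The \emph{solution} of $F$ is defined by induction on the number of distinct ranks. Let $z$ range over the factors of the largest rank $j$, let $F_j$ be the corresponding part of $F$, and let $\mathit{sol}(z)$ be the solution for the other factors when $z$ is held fixed. The solution of $F$ is $(\mathit{sol}(z^*),z^*)$, where $z^*$ is the least fixed-point of $z\mapsto F_j(\mathit{sol}(z),z)$ if $j$ is odd, and the greatest if $j$ is even. The solution is a fixed-point of $F$ and depends monotonically on $F$. Raising all ranks by $2$ does not change it.

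\subsection{Bilattices}

As in~\cite{LS}, $\B$ is a complete, infinitary distributive bilattice with negation, and we assume that it has more than one element. By the representation theorem~\cite{Ginsberg,Fitting91,Avron} we may take $\B=L\odot L$. This is the set of pairs over a distributive lattice $\pair{L,\sqcap,\sqcup,0,1}$, with $\neg\pair{x,y}=\pair{y,x}$ and
\[
\begin{array}{ll}
\pair{x,y}\wedge\pair{x',y'}=\pair{x\sqcap x',\,y\sqcup y'}, &
\pair{x,y}\otimes\pair{x',y'}=\pair{x\sqcap x',\,y\sqcap y'},\\[2pt]
\pair{x,y}\vee\pair{x',y'}=\pair{x\sqcup x',\,y\sqcap y'}, &
\pair{x,y}\oplus\pair{x',y'}=\pair{x\sqcup x',\,y\sqcup y'}.
\end{array}
\]
The \emph{truth order} has meet $\wedge$, join $\vee$, and extremes $\ff=\pair{0,1}$ and $\tr=\pair{1,0}$. The \emph{knowledge order} $\lek$ has meet $\otimes$, join $\oplus$, and extremes $\bot=\pair{0,0}$ and $\top=\pair{1,1}$. Fixed-points are taken in the knowledge order unless we say otherwise. The choice $L=\{0,1\}$ gives $\FOUR$, and $L=[0,1]$ gives, up to isomorphism, the bilattice of intervals.

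We call a value $b$ \emph{Boolean} if $b\vee\neg b=\tr$. In the two bilattices just mentioned, only $\ff$ and $\tr$ are Boolean.

\subsection{Logic programs, databases and queries}

Predicates are \emph{extensional} or \emph{intensional}, and the only terms are variables. A \emph{formula} is built from literals, equalities, inequalities and members of $\B$ by means of $\wedge,\vee,\otimes,\oplus,\exists$ and $\forall$. We write $\neg\varphi$ for the result of pushing the negation down to the atoms. A \emph{program} $P$ has finitely many intensional predicates and one rule $p(x_1,\dots,x_r)\leftarrow\varphi$ for each of them, where the free variables of $\varphi$ are among $x_1,\dots,x_r$. One intensional predicate is distinguished as the \emph{goal}.

Throughout, $V$ is a set with $\{\ff,\tr\}\subseteq V\subseteq\B$. A \emph{database} $D$ consists of a finite non-empty domain and a value in $V$ for each ground extensional atom. An \emph{interpretation} $I$ gives each ground intensional atom a value in $\B$. We write $I_\ff$ and $I_\bot$ for the constant interpretations. Equality is two-valued, and $\exists$ and $\forall$ are evaluated by $\vee$ and $\wedge$ over the domain. The interpretation $\Phi_P(I)$ gives each ground atom the value of its body under $D$ and $I$. The operator $\Phi_P$ is $\lek$-monotone.

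A semantics that selects an interpretation for each $D$ makes $P$ define a \emph{query}, which maps each database to the values of the ground atoms of the goal. Two programs that define the same query share their extensional predicates, but their auxiliary predicates are arbitrary.

\subsection{Semantics of logic programs}

The \emph{Kripke-Kleene model} is $\lfp(\Phi_P)$. The \emph{support} $s_P$ and the operator $\Phi'_P$ are the $\lek$-monotone operators
\begin{align*}
s_P(I)&=\gfp\bigl(J\mapsto I_\ff\otimes\Phi_P(I\oplus J)\bigr),\\
\Phi'_P(I)&=\lfp\bigl(K\mapsto\Phi_P(K)\oplus s_P(I)\bigr).
\end{align*}

\begin{theorem}[\cite{LS}]\label{t.ls}
The stable models of $P$ are the fixed-points of $\Phi'_P$. The well-founded model is the least fixed-point of $\Phi'_P$, and also that of $I\mapsto\Phi_P(I)\oplus s_P(I)$.
\end{theorem}

\begin{definition}[query classes]
$\KK$ and $\WF$ are the classes of queries defined by programs through their Kripke-Kleene and well-founded models, respectively. For $m\ge1$, $\CW_m$ is the class of queries defined through $(\Phi'_P)^m(I_\bot)$.
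\end{definition}

\subsection{Two-valued systems and games}

A \emph{system} is a finite set of classical equations $X(x_1,\dots,x_r)=\varphi_X$, one for each of its \emph{inductive} predicates. Each inductive predicate has a rank, and one of them is the goal. The bodies are built with $\wedge,\vee,\exists,\forall$ from true, false, equalities, inequalities, inductive atoms, input atoms and negated input atoms. The system is \emph{positive} if it has no negated input atoms. On a finite relational structure, a system denotes the solution of its operator. If the goal is nullary and comes out true, the system \emph{accepts} the structure. Systems are a notation for least fixed-point logic, in which ranks record the alternation.

The \emph{syntax graph} has the occurrences of subformulae as vertices. Its edges lead from a formula to its immediate subformulae, and from an inductive atom to the body of its predicate. Every closed walk passes through an inductive atom. The \emph{rank of a closed walk} is the largest rank of such an atom.

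In the \emph{evaluation game}, Eve and Adam move along the syntax graph while maintaining an assignment of the variables. Eve chooses at $\vee$ and $\exists$, and Adam at $\wedge$ and $\forall$. At $X(y_1,\dots,y_r)$ the values of $y_1,\dots,y_r$ are passed to $x_1,\dots,x_r$, and play goes on at $\varphi_X$. At any other leaf the play ends, and Eve wins iff the leaf is true. She wins an infinite play iff the largest rank met infinitely often is even.

\begin{theorem}[\cite{EJ,Graedel}]\label{t.games}
An inductive atom holds in the solution iff Eve wins the evaluation game from it. In every finite parity game one of the players has a winning strategy that depends on the current position only.
\end{theorem}

\begin{theorem}[collapse theorem~\cite{Immerman,GS,EF}]\label{t.imm}
For every system there is a system, in general not positive, that has only rank $1$ and whose goal denotes the same relation on all finite structures.
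\end{theorem}

\section{Expressive power revisited}\label{s.main}

The argument has three steps. $(i)$ We identify $\KK$, $\CW_m$ and $\WF$ with classes of nested fixed-points. $(ii)$ We project $\B$ onto $\FOUR$ and split every value into two bits. If $V$ has a value that is not Boolean, the complement of an input relation can then be hidden from the program, so that only positive systems arise. $(iii)$ We separate the classes by a lower bound for positive systems.

\begin{exmp}[running example]\label{e.reach}
Consider the reachability program
\begin{align*}
r(x)&\leftarrow \mathit{src}(x)\vee\exists y\,(r(y)\wedge \mathit{edge}(y,x)),\\
\goal&\leftarrow\exists x\,(r(x)\wedge \mathit{tgt}(x)).
\end{align*}
On the domain $\{1,2,3\}$, let $\mathit{src}(1)$, $\mathit{tgt}(3)$, $\mathit{edge}(2,3)$ and $\mathit{edge}(3,2)$ be true, let $\mathit{edge}(1,2)$ vary, and let all other facts be false. The goal takes the following values.
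\[
\begin{array}{lcccc}\hline\hline
\mathit{edge}(1,2)&\ff&\bot&\tr&\top\\\hline
\text{Kripke-Kleene}&\bot&\bot&\tr&\tr\\
\text{well-founded}&\ff&\bot&\tr&\top\\\hline\hline
\end{array}
\]
Without the support, the loop between $2$ and $3$ prevents any falsehood from being inferred. We ask whether another program can do better.
\end{exmp}

\subsection{The support as a nested fixed-point}

\begin{definition}[ranked program]
A \emph{ranked program} $R$ is a program with a rank for each intensional predicate. Its meaning $R(D)$ on a database $D$ is the solution of $\Phi_R$. The class $\FP[i,j]$ consists of the queries defined by ranked programs with ranks in $\{i,\dots,j\}$.

We call $R$ \emph{$m$-layered} if its predicates are divided into layers $1,\dots,2m$, possibly empty, such that odd layers have rank $0$, even layers have rank $1$, and no body mentions a layer above that of its head.
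\end{definition}

\begin{theorem}\label{t.ranks}
$\KK=\FP[1,1]$ and $\WF=\FP[0,1]$, and $\CW_m$ is the class of queries defined by $m$-layered programs. Hence $\KK\subseteq\CW_1\subseteq\CW_2\subseteq\cdots\subseteq\WF$.
\end{theorem}

\begin{proof}
The first equality is immediate. For the second, take a program $P$ and replace each rule $p\leftarrow\varphi$ by
\begin{equation}\label{eq.wf}
p\leftarrow\varphi\oplus p'\quad(\text{rank }1),\qquad p'\leftarrow\ff\otimes\varphi[q\oplus q']\quad(\text{rank }0),
\end{equation}
where the brackets show what is substituted for each intensional predicate $q$. If the unprimed predicates are held at $I$, the primed ones take the value $s_P(I)$. So $\WF\subseteq\FP[0,1]$ by Theorem~\ref{t.ls}.

Conversely, let $R$ have ranks in $\{0,1\}$. Put $c_p=\ff$ if $p$ has rank $0$, and $c_p=\tr$ otherwise. Form a program $P$ by replacing each rule $p\leftarrow\varphi$ by
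\[
p_1\leftarrow c_p\otimes\varphi[q_1\oplus\neg q_2],\qquad p_2\leftarrow c_p\otimes\neg\varphi[q_1\oplus\neg q_2].
\]
All values of $\Phi_P$, $s_P$ and $\Phi'_P$ satisfy $p_1,p_2\lek c_p$. Setting $p=p_1\oplus\neg p_2$ maps the interpretations with this property isomorphically onto the interpretations of $R$. The inverse is given by $p_1=c_p\otimes p$ and $p_2=c_p\otimes\neg p$. We identify the two spaces. Then $\Phi_P$ becomes $\Phi_R$, and $J\lek I_\ff$ says exactly that $J$ is $\bot$ on rank $1$. Write an interpretation as $(Y,X)$, with $Y$ of rank $0$ and $X$ of rank $1$, and write $\Phi_R=(\Phi_0,\Phi_1)$. We obtain
\[
s_P(Y,X)=\bigl(\gfp(Z\mapsto\Phi_0(Y\oplus Z,X)),\ \bot\bigr).
\]

Let $(Y^*,X^*)$ be the solution of $\Phi_R$, and let $W=(Y,X)$ be the well-founded model of $P$. If $Z=\Phi_0(Y^*\oplus Z,X^*)$, then $Y^*\oplus Z\lek\Phi_0(Y^*\oplus Z,X^*)$, whence $Z\lek Y^*$. So $(Y^*,X^*)$ is a fixed-point of $\Phi_R$ that contains its support, and $W\lek(Y^*,X^*)$. On the other hand, $W$ contains its support, so $Y_X:=\gfp(Z\mapsto\Phi_0(Z,X))\lek Y$. Thus $\Phi_1(Y_X,X)\lek X$, which gives $X^*\lek X$ and then $Y^*\lek Y$. Therefore $W$ is the solution of $\Phi_R$.

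Suppose further that $R$ is $m$-layered. Define $M$ by treating the layers in increasing order, taking the greatest fixed-point on odd layers and the least on even ones. Then $M=\Phi_R(M)$. The support $J$ of $M$ is $\bot$ on even layers. Moreover $M\oplus J\lek\Phi_R(M\oplus J)$, so if $J\lek M$ below an odd layer, then $J\lek M$ on that layer too. Hence $J\lek M$ and $W\lek M$.

The iterates $I_t=(\Phi'_P)^t(I_\bot)$ increase and stay below $W$. Assume that $I_t$ agrees with $M$ up to layer $2t$. The interpretation that equals $M$ on layer $2t+1$ and $\bot$ elsewhere is then below $s_P(I_t)$, so $I_{t+1}$ agrees with $M$ up to layer $2t+1$. Since $\Phi_R(I_{t+1})\lek I_{t+1}$, it also agrees on layer $2t+2$. Thus $I_m=W=M$. In particular, a layered program may be solved layer by layer.

To recover the goal $g$ of $R$, add to $P$ a new goal with body $g_1\oplus\neg g_2$. It occurs in no body, so the other predicates are unaffected. In $W$ it has the value of its body. In the layered case it has the same value in $I_m$, because $\Phi_P(I_m)\lek I_m\lek W$.

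Finally, for any program $P$, the interpretation $(\Phi'_P)^m(I_\bot)$ is computed by an $m$-layered program. For each rule $p\leftarrow\varphi$ and $1\le t\le m$, put $p'_t\leftarrow\ff\otimes\varphi[q_{t-1}\oplus q'_t]$ in layer $2t-1$ and $p_t\leftarrow\varphi[q_t]\oplus p'_t$ in layer $2t$, where $q_0$ stands for $\bot$.
\end{proof}

\subsection{From bilattices to two truth values}

Given finitely many members of $\B$, let $L_0$ be the sublattice of $L$ generated by their components together with $0$ and $1$. It is finite, by distributivity. A \emph{projection} is a lattice homomorphism $h\colon L_0\to\{0,1\}$ that preserves $0$ and $1$. Projections separate the points of $L_0$. We apply them componentwise to pairs, and thereby to programs, databases and interpretations.

\begin{lemma}\label{l.proj}
If all values occurring in $R$ and $D$ lie in $L_0\odot L_0$, then so do those of $R(D)$, and $h(R(D))=(hR)(hD)$ for every projection $h$.
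\end{lemma}

\begin{proof}
The finite set $L_0\odot L_0$ is closed under the connectives and, as the domain is finite, under the quantifiers. The map $h$ commutes with all of these and preserves $\bot$ and $\top$. By induction on the number of ranks, each iteration from $\bot$ or $\top$ in the definition of the solution stays in a finite set, reaches its fixed-point in finitely many steps, and commutes with $h$.
\end{proof}

A ranked program over $\FOUR$ can be \emph{split} into a positive system. Each predicate $p$ becomes two relations $p^+$ and $p^-$, which hold the two components of its values and inherit its rank and layer. Each formula $\varphi$ becomes two formulae $\varphi^+$ and $\varphi^-$:
\begin{itemize}
\item $(\neg p)^\pm$ is $p^\mp$, and a member of $\FOUR$ is replaced by its components;
\item $\otimes$ and $\oplus$ become $\wedge$ and $\vee$ in both formulae;
\item $\wedge,\vee,\exists,\forall,=,\neq$ are kept in $\varphi^+$ and replaced by their duals in $\varphi^-$.
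\end{itemize}
The knowledge order is inclusion of both components, so the split system has the same solution as the program. Its inputs are $e^+$ and $e^-$, for $e$ extensional.

On two-valued data $e^-$ is the complement of $e^+$. The next lemma shows that one non-Boolean value suffices to withhold this complement.

\begin{lemma}\label{l.hide}
Let $b\in V$ be non-Boolean and lie in $L_0\odot L_0$. There is a projection $h$ with the following property. By giving the facts of an extensional predicate $e$ values in $\{\ff,\tr,b\}$, one can prescribe $e^+$ in $hD$ arbitrarily, while $e^-$ is always empty or always full, depending only on $h$. The same holds with $e^+$ and $e^-$ exchanged.
\end{lemma}

\begin{proof}
Choose $h$ with $h(b\vee\neg b)\ne\tr$. Then $h(b)$ is $\bot$ or $\top$. Either of these differs from one of $\ff,\tr$ in the first component only, and from the other in the second component only. Use $b$ together with the appropriate one.
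\end{proof}

A positive system may also be read as a ranked program over $\B$.

\begin{lemma}\label{l.transfer}
Let $V$ contain a non-Boolean value, and let $\G$ be a positive system with a nullary goal. Suppose that a ranked program $R$ defines the same query as $\G$. Then, for some projection $h$, the split system of $hR$ accepts the same finite structures as $\G$, once each input $e^+$ is read as $e$, each input atom $e^-$ is replaced by a suitable truth constant, and $\goal^+$ is taken as the goal.
\end{lemma}

\begin{proof}
Generate $L_0$ from the non-Boolean value and the values in $R$, and take $h$ from Lemma~\ref{l.hide}. Given a finite structure, choose $D$ so that its relations are the $e^+$ of $hD$. In the split of $\G$, the equations for the predicates $p^+$ mention no $q^-$ and are a copy of $\G$. Now apply Lemma~\ref{l.proj} to $R$ and to $\G$.
\end{proof}

We can already answer the question of the running example.

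\begin{theorem}\label{t.reach}
If $V$ contains a non-Boolean value, the query defined by the reachability program under the well-founded semantics is not in $\KK$.
\end{theorem}

\begin{proof}
The program has no negation, so its well-founded model is its least fixed-point in the truth order~\cite{Fitting93}. Keep $\mathit{src}$ and $\mathit{tgt}$ two-valued, and use Lemma~\ref{l.hide} to let $\mathit{edge}^-$ be the set $N$ of non-edges of a given graph. After projection, $\goal^-$ holds iff no path leads from a source to a target. If the query were in $\KK$, splitting would give a system $\Sy$ of rank $1$ that accepts exactly such graphs and uses $N$ only positively. Let $\Sy$ have $v$ variables.

Let $G$ consist of two disjoint cliques with loops, each on $v+2$ vertices, one containing the only source and the other the only target. Eve has a winning strategy on $G$. All its plays are finite, hence have at most $d$ moves for some $d$. We show that she also wins on a sufficiently long path $H$ from source to target, which is a contradiction.

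Call a vertex of $H$ \emph{marked} if it is the source, the target or the value of a variable. Eve follows her strategy through an injection of the marked vertices into $G$ that respects source and target. She maintains that, when $k$ of the $d$ moves are left, vertices sent to different cliques are at distance at least $2^{k+1}$. If Adam picks a new vertex of $H$, she sends it to an unused vertex in the clique of a nearest marked vertex. By the triangle inequality, this at most halves the bound. If her strategy picks a new vertex of $G$, she picks a vertex of $H$ at distance at least $2^{d+1}$ from all marked ones. At the end, an atom $N(x,y)$ that is true in $G$ relates different cliques, so it is true in $H$. All other leaves have the same value in both graphs.
\end{proof}

\subsection{The dichotomy}

For the higher levels we use games as inputs. Let $\Pi$ be a finite non-empty set of natural numbers. The input relations are a unary $S$, a binary $N$, and a binary $E_p$ for each $p\in\Pi$. We write $A$ for the complement of $N$. Intuitively, play starts in $S$, and in each round Adam moves along $A$ and then Eve moves along some $E_p$.

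For $0\le i\le j$ and $\Pi=\{i,\dots,j\}$, let $\G_{i,j}$ be the positive system
\begin{align*}
\win_p(x)&=\forall y\,\Bigl(N(x,y)\vee\exists z\bigvee_{q\in\Pi}\bigl(E_q(y,z)\wedge\win_q(z)\bigr)\Bigr)\qquad(p\in\Pi),\\
\goal&=\exists x\,\bigl(S(x)\wedge\win_i(x)\bigr),
\end{align*}
in which $\win_p$ has rank $p$ and $\goal$ has rank $i$. For $m\ge0$, let $\HH_m$ be obtained from $\G_{0,2m}$ by restricting the disjunction in the body of $\win_p$ to $q\ge p$, giving $\win_p$ rank $p\bmod2$, and giving $\goal$ rank $1$. It is $(m+1)$-layered, with $\win_p$ in layer $2m+1-p$ and $\goal$ in layer $2m+2$.

The proof of the following theorem is given in the appendix.

\begin{theorem}[positive alternation hierarchy]\label{t.pos}
Let $\Sy$ be a positive system, with predicates of any arity.
\begin{enumerate}
\item If $\Sy$ accepts the same finite structures as $\G_{i,j}$, its ranks do not all lie in $\{i+1,\dots,j+1\}$.
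\item If $\Sy$ accepts the same finite structures as $\HH_m$, some walk in its syntax graph traverses closed walks $\gamma_0,\dots,\gamma_{2m}$ in this order, where each $\gamma_p$ passes through an existential quantifier and has a rank of the same parity as $p$.
\end{enumerate}
\end{theorem}

\begin{theorem}[dichotomy]\label{t.main}
Consider finite databases with values in $V$, where $\{\ff,\tr\}\subseteq V\subseteq\B$.
\begin{enumerate}
\item If all values in $V$ are Boolean, then $\KK=\CW_m=\WF=\FP[0,j]$ for all $m,j\ge1$.
\item Otherwise $\FP[i,j]\not\subseteq\FP[i+1,j+1]$ for all $i\le j$, and for all $m,j\ge1$,
\[
\KK\subsetneq\CW_m\subsetneq\CW_{m+1},\qquad\bigcup_m\CW_m\subsetneq\WF,\qquad\FP[0,j]\subsetneq\FP[0,j+1].
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For Point~1, by Theorem~\ref{t.ranks} it suffices to show that the query of any ranked program $R$ is in $\KK$. Let $\bar b=(b_1,\dots,b_k)$ list the members of $\B$ occurring in $R$. For $\beta\in\FOUR^k$, let $R_\beta$ be $R$ with $\beta$ in place of $\bar b$. On two-valued databases $e^-$ is the negation of $e^+$, so both components of the goal of $R_\beta$ are defined by systems. Theorem~\ref{t.imm} gives equivalent systems of rank $1$, with goals $g'_\beta$ and $g''_\beta$. Read all these systems, with disjoint inductive predicates, as one program $Q$, and add
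\[
\goal\leftarrow\bigoplus_{\beta}\ \pair{z_\beta,z_\beta}\otimes\bigl((\tr\otimes g'_\beta)\oplus\neg(\tr\otimes g''_\beta)\bigr).
\]
Here $z_\beta$ is the meet of those components of $\bar b$ at whose places $\beta$ has a $1$. Give all predicates of $Q$ rank $1$.

Take a database $D$, and a projection $h$ for the values in $R$ and $D$. As $V$ consists of Boolean values, $hD$ is two-valued. On $hD$, the large parenthesis has the value of the goal of $R_\beta$. Also $h(z_\beta)=1$ iff $\beta\lek h(\bar b)$. So the goal of $hQ$ is the join of the goals of the $R_\beta$ with $\beta\lek h(\bar b)$. By monotonicity in $\beta$, this is the goal of $hR$. Since projections separate points, Lemma~\ref{l.proj} shows that $Q$ and $R$ define the same query.

For Point~2, we use Lemma~\ref{l.transfer} to turn any program defining $\G_{i,j}$ or $\HH_m$ into a positive system with the same ranks and layers. By Theorem~\ref{t.pos}, the query of $\G_{i,j}$ lies in $\FP[i,j]$ but not in $\FP[i+1,j+1]$. In particular, that of $\G_{1,j+1}$ lies in $\FP[0,j+1]$ but not in $\FP[2,j+2]=\FP[0,j]$.

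In a layered system, the layer never increases along a walk. So every infinite play eventually stays in one layer, and replacing rank $0$ by rank $2$ changes the winner of no play. Hence the query of $\G_{0,1}$, which is in $\WF$, is in no $\CW_m$.

Finally, the query of $\HH_m$ is in $\CW_{m+1}$. In a layered system defining it, each $\gamma_p$ lies within one layer, and consecutive ones lie in different layers. This requires $2m+1$ layers, so the query is not in $\CW_m$ when $m\ge1$. The query of $\HH_0$ is not in $\KK$, because $\gamma_0$ has even rank.
\end{proof}

\begin{corollary}\label{c.equiv}
Over finite databases with values in $V$, these conditions are equivalent:
\begin{enumerate}
\item $b\vee\neg b=\tr$ for every $b\in V$;
\item the support can be eliminated, i.e.\ $\WF=\KK$;
\item each query in $\WF$ needs only a bounded number of applications of the support, i.e.\ $\WF=\bigcup_m\CW_m$;
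\item the well-founded semantics expresses the query of every ranked program.
\end{enumerate}
\end{corollary}

On two-valued data, normal programs already reach all of fixed-point logic under the well-founded semantics~\cite{VG}, although their bodies have no universal quantifier. This too depends on the excluded middle.

\begin{corollary}\label{c.forall}
If $V$ contains a non-Boolean value, some query in $\CW_1$ is not defined, under the well-founded semantics, by any program without universal quantifiers.
\end{corollary}

\begin{proof}
Suppose that such a program defines the query of $\HH_0$. Apply Lemma~\ref{l.transfer} to its translation~(\ref{eq.wf}). The body of each $(p')^+$ is a conjunction with false, and we replace it by false. The body of each $(p')^-$ has only universal quantifiers. So every closed walk through an existential quantifier has rank $1$, contrary to Point~2 of Theorem~\ref{t.pos}.
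\end{proof}

We close with a consequence outside logic programming. Dawar and Gr\"adel~\cite{DG} showed that finite parity games with unboundedly many priorities are definable in fixed-point logic iff they are solvable in polynomial time. For positive definitions we obtain an unconditional answer. Present such a game with a second sort $\{0,\dots,j\}$, equipped with its order, its set of even numbers and their complements, and with a ternary relation $E(y,z,p)$ in place of the $E_p$.

\begin{corollary}
No positive system accepts, for every $j$, exactly the finite games so presented that $\G_{0,j}$ accepts.
\end{corollary}

\begin{proof}
Suppose that one with ranks at most $d$ does, and fix $j=d+1$. Expand the quantifiers over the second sort into finite conjunctions and disjunctions. Replace each predicate by one copy for each value of its arguments of that sort, and evaluate the atoms that concern the second sort alone. After all ranks are raised by $2$, they lie in $\{1,\dots,j+1\}$, contrary to Theorem~\ref{t.pos}.
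\end{proof}

\section{Conclusions}\label{s.concl}

Loyer and Straccia showed that the usual semantics of logic programs differ in how much they take from CWA. We have determined when this difference survives arbitrary rewriting of the program over finite databases. It does so exactly when some admissible value of a fact violates the excluded middle. Table~\ref{tab} sums up the two cases.

\begin{table}[h]
\caption{Expressive power over finite databases with values in $V$.}\label{tab}
\begin{center}
\begin{tabular}{lcc}\hline\hline
&all of $V$ Boolean&otherwise\\\hline
the support can be eliminated&yes&no\\
each application of it adds queries&no&yes\\
$\WF$ contains all nested fixed-point queries&yes&no\\
alternation hierarchy&collapses&strict\\\hline\hline
\end{tabular}
\end{center}
\end{table}

The separations rely on the absence of a built-in order, with which the stages of a fixed-point could be numbered and unrolled. They cover the bilattice of intervals with its lattice connectives. They do not cover arithmetic connectives such as product, for which Lemma~\ref{l.proj} is not available. Finally, our witnesses beyond the first separation use universal quantifiers in rule bodies. We do not know whether normal programs suffice to separate the classes $\CW_m$.

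\appendix
\section{Proof of Theorem~\ref{t.pos}}

Fix $\Pi$ and a positive system $\Sy$ with inputs $S,N,E_p$ and nullary goal $g$. Let its variables be among $x_1,\dots,x_v$, where $v\ge1$. We start evaluation games at the formula $\exists x_1\,g$, which lies on no closed walk. We first define the structures on which $\Sy$ will be tested. We then replace its evaluation games on them by games whose finite control does not depend on the size of the structures.

\begin{definition}[clock]
A \emph{clock} $C$ is a finite deterministic automaton over the alphabet $\Pi$, with initial state $c_0$ and a partial transition function. It \emph{reads} a finite or infinite word if its run from $c_0$ on that word is defined. For $p\in\Pi$, we write $c\go{p}c'$ if some non-empty word with largest letter $p$ leads from $c$ to $c'$. We write $c\go{-1}c'$ if $c=c'$.
\end{definition}

A clock yields two finite structures. Below, $c$ and $c'$ range over its states, $p$ over $\Pi$, and $\ell$ over $\{1,\dots,v+2\}$. A dot stands for an arbitrary index. Recall that $N$ is the complement of $A$.
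\begin{itemize}
\item $\SA(C)$ has elements $a(c,p,\ell)$ and $e(c,p,\ell)$, and $v+2$ further elements called \emph{jokers}. The only $E_p$-edges lead from $e(c,p,\ell)$ to $a(c,p,\ell)$. The $A$-edges lead from $a(c,\cdot,\cdot)$ to $e(c',p,\cdot)$ whenever $c\go{p}c'$, and from each joker to every element. The only member of $S$ is $a(c_0,\min\Pi,1)$.
\item $\SE(C)$ has elements $a(c,\ell)$ and $e(c,\ell)$, and $v+2$ jokers. The only $A$-edges lead from $a(c,\ell)$ to $e(c,\ell)$. The $E_p$-edges lead from $e(c,\cdot)$ to $a(c',\cdot)$ whenever $c\go{p}c'$, and from each joker to every element. The only member of $S$ is $a(c_0,1)$.
\end{itemize}
Thus Adam steers the clock in $\SA(C)$, and Eve steers it in $\SE(C)$. The \emph{limit} of an infinite word is the largest letter that occurs in it infinitely often.

\begin{lemma}\label{l.test}
Let $\G$ be $\G_{i,j}$, or let $\G$ be $\HH_m$ and let $C$ read only non-decreasing words. If all infinite words read by $C$ have an even limit, then $\G$ accepts $\SA(C)$. If all have an odd limit, then $\G$ rejects $\SE(C)$.
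\end{lemma}

\begin{proof}
On $\SA(C)$, Eve starts in $S$ and always takes the unique $E$-edge. On $\SE(C)$, Adam always takes the unique $A$-edge. In either case the opponent loses in finite time, unless the play follows an infinite sequence $c_0\go{p_1}c_1\go{p_2}\cdots$ and visits $\win_{p_1},\win_{p_2},\dots$. The $p_t$ are the maxima of consecutive blocks of an infinite word read by $C$, so they have the same limit as that word. This settles the case of $\G_{i,j}$. In the case of $\HH_m$, the $p_t$ are non-decreasing. So Eve's disjuncts are available, and the rank is eventually the parity of the limit.
\end{proof}

\begin{definition}[sketch]
A \emph{sketch} is a finite set of \emph{nodes} with the following data.
\begin{enumerate}
\item Each of the variables $x_0,x_1,\dots,x_v$ names a node, and every node is named. The node named by the extra variable $x_0$ is the \emph{root}.
\item Each node is an \emph{$A$-node}, an \emph{$E$-node}, an \emph{$A$-joker} or an \emph{$E$-joker}. The root is an $A$-node.
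\item There is a set of \emph{arcs}, each from an $A$-node to an $E$-node or conversely.
\item Each $E$-node has a \emph{label} in $\Pi$. Each $A$-node and each $E$-node has an \emph{age} in $\Pi\cup\{-1\}$.
\end{enumerate}
Atoms are evaluated in a sketch as follows. $S$ holds of the root only. $E_p(k,k')$ holds iff $k$ is an $E$-joker, or an $E$-node with label $p$ and an arc to $k'$. $N(k,k')$ fails iff $k$ is an $A$-joker, or an $A$-node with an arc to $k'$.
\end{definition}

A \emph{state} is a vertex of the syntax graph together with a sketch, taken up to isomorphism. Let $n$ be the number of states. It is finite and depends only on $\Sy$ and $\Pi$.

\begin{definition}[sketch games]
The games $\Gamma_A(C)$ and $\Gamma_E(C)$ are played like the evaluation game, with a sketch in place of the assignment, and with a current state of $C$. Initially the clock is at $c_0$ and the sketch has only the root, of age $-1$. The quantifier moves are as follows.
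\begin{itemize}
\item At $\exists x$, a letter $p$ is first fed to the clock, and every age is replaced by its maximum with $p$. Then Eve assigns to $x$ one of the following: an existing node; a new $E$-joker; or a new $A$-node, with an arc from an existing $E$-node $k$ and with the age of $k$.
\item At $\forall x$, Adam assigns to $x$ one of the following: an existing node; a new $A$-joker; or a new $E$-node of age $-1$, with an arc from an existing $A$-node $k$ and with the age of $k$ as its label.
\end{itemize}
After every move, nodes that are no longer named are deleted. The letters are chosen by Adam in $\Gamma_A(C)$ and by Eve in $\Gamma_E(C)$. The chosen transition must be defined, and the chooser loses if there is none. The other winning conditions are those of the evaluation game.
\end{definition}

From the first letter on, all $A$-nodes have ages in $\Pi$, so the labels are well defined. Both games are finite parity games. The next lemma is the only place where the positivity of $\Sy$ is used.

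\begin{lemma}\label{l.sketch}
If $\Sy$ accepts $\SA(C)$, then Eve wins $\Gamma_A(C)$. If $\Sy$ rejects $\SE(C)$, then Adam wins $\Gamma_E(C)$.
\end{lemma}

\begin{proof}
Write $c^*$ for the current state of the clock. For the first claim, Eve maintains an injection $\theta$ of the nodes into $\SA(C)$ that sends the root into $S$. Through $\theta$ she runs a parallel play of the evaluation game on $\SA(C)$, in which she follows a winning strategy. She keeps these invariants:
\begin{enumerate}
\item[(a)] $A$-jokers are sent to jokers;
\item[(b)] an $A$-node is sent to some $a(c,\cdot,\cdot)$, and an $E$-node with label $p$ to some $e(c,p,\cdot)$, where in both cases $c\go{r}c^*$ for the age $r$ of the node;
\item[(c)] arcs leaving $A$-nodes are sent to $A$-edges;
\item[(d)] if $k$ is an $E$-node and $\theta(k')$ is the $E$-successor of $\theta(k)$, there is an arc from $k$ to $k'$.
\end{enumerate}
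They hold initially. Feeding a letter preserves (b), since the ages record the largest letter. Choosing existing nodes, passing arguments and deleting nodes preserve all four. It remains to treat new nodes.

Suppose that her strategy picks an element outside the image of $\theta$. If it is the $E$-successor of $\theta(k)$ for an $E$-node $k$, then $k$ is unique, and she creates an $A$-node with an arc from $k$. Invariant (b) is inherited from $k$. Otherwise she creates an $E$-joker. In both cases the new node is sent to the chosen element, and (d) is preserved.

If Adam creates an $A$-joker, she sends it to an unused joker. If he creates an $E$-node from an $A$-node of age $p$, she sends it to $e(c^*,p,\ell)$, choosing $\ell$ so that neither this element nor its $E$-successor is in use. Then (c) follows from (b), and (d) is preserved. These choices are possible because at most $v+1$ elements are in use.

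We claim that a leaf true of the images is true in the sketch. For $S$, equalities and inequalities this follows from injectivity. For $N$ it follows from (a) and (c). By (a) and (b), an $E_p$-edge between images starts at the image of an $E$-joker, or of an $E$-node with label $p$, to which (d) applies. This proves the claim. The two plays follow the same walk in the syntax graph, so Eve wins.

For the second claim, Adam maintains in the same way an injection $\theta$ into $\SE(C)$ that sends the root into $S$, with these invariants:
\begin{enumerate}
\item[(a$'$)] $E$-jokers are sent to jokers;
\item[(b$'$)] an $A$-node of age $r$ is sent to some $a(c,\cdot)$ with $c\go{r}c^*$, and an $E$-node of age $r$ and label $p$ to some $e(c,\cdot)$ with $c\go{p}c'\go{r}c^*$ for some $c'$;
\item[(c$'$)] arcs leaving an $E$-node with label $p$ are sent to $E_p$-edges;
\item[(d$'$)] if $k$ is an $A$-node and $\theta(k')$ is the $A$-successor of $\theta(k)$, there is an arc from $k$ to $k'$.
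\end{enumerate}
Suppose that his winning strategy on $\SE(C)$ picks a new element. If it is the $A$-successor of $\theta(k)$ for an $A$-node $k$, he creates an $E$-node from $k$, and (b$'$) holds with $c'=c^*$. Otherwise he creates an $A$-joker. If Eve creates an $E$-joker, he sends it to an unused joker. If she creates an $A$-node from an $E$-node $k$, he takes the state $c'$ that (b$'$) provides for $k$. He sends the new node to $a(c',\ell)$, where neither this element nor its $A$-successor is in use. All invariants are preserved.

Here a leaf true in the sketch is true of the images. For $E_p$ this follows from (a$'$) and (c$'$). For $N$, note that an $A$-edge between images starts at the image of an $A$-joker, or of an $A$-node, to which (d$'$) applies. The other leaves are handled by injectivity. So Adam wins.
\end{proof}

\begin{lemma}\label{l.loop}
Let $\Sy$ accept $\SA(C)$ and reject $\SE(C')$, and let $w$ be a finite word read by both clocks. There is a walk in the syntax graph with marked states $q_0,\dots,q_{|w|}$ along it, all at existential quantifiers, with the following property. Let $s<t$ and $q_s=q_t$. If $C$ is in the same state after $s$ and after $t$ letters of $w$, the closed walk from $q_s$ to $q_t$ has even rank. If this is so for $C'$, it has odd rank.
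\end{lemma}

\begin{proof}
By Lemma~\ref{l.sketch} and Theorem~\ref{t.games}, Eve has a positional winning strategy in $\Gamma_A(C)$, and Adam has one in $\Gamma_E(C')$. Apart from the choice of letters, the two games have the same moves. Let these strategies play each other, and supply the letters from $w$. The result is a partial play of each game that conforms to the winning strategy in that game.

After each letter, the play reaches another existential quantifier. Otherwise it would be a complete play, finite or infinite, won by both players. Let $q_t$ be the state at the existential quantifier so reached after $t$ letters, and let $q_0$ be the initial state. If both $q_s$ and the state of $C$ recur at time $t$, then Adam can repeat that part of the play for ever in $\Gamma_A(C)$ against Eve's positional strategy. Its rank is therefore even. The case of $C'$ is symmetric.
\end{proof}

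It remains to choose the clocks and the word.

\begin{proof}[Proof of Theorem~\ref{t.pos}]
For Point~1, suppose that all ranks of $\Sy$ lie in $\{i+1,\dots,j+1\}$. The \emph{counter of $p$} holds the number of occurrences of $p$ since the last larger letter, or since the start if there was none. Let $C$ store the counters of the odd letters and $C'$ those of the even letters. A transition is undefined if it would raise a stored counter above $n$. Infinite words read by $C$ have an even limit, and those read by $C'$ an odd one. By Lemma~\ref{l.test}, $\Sy$ accepts $\SA(C)$ and rejects $\SE(C')$.

Let $w_{i-1}$ be the empty word, and let $w_p=(w_{p-1}\,p)^n$ for $i\le p\le j$. Both clocks read $w_j$, and we apply Lemma~\ref{l.loop} to this word. We show by induction on $p$ that, within each copy of $w_p$ arising from the recursion, the walk meets a rank of at least $p+2$.

Such a copy begins at the start of $w_j$ or right after a letter larger than $p$. Consider the $n+1$ boundaries of its blocks $w_{p-1}\,p$. At all of them the counters of letters below $p$ are zero, and those of letters above $p$ do not vary. So the clock that does not store the counter of $p$ is in the same state at all of them. At two of the boundaries the marked states coincide. By Lemma~\ref{l.loop}, the rank $\rho$ of the closed walk between these two has the parity of $p$. Moreover $\rho\ge p+1$. For $p=i$ this holds by assumption, and for $p>i$ by induction, since the closed walk spans a copy of $w_{p-1}$. Hence $\rho\ge p+2$. For $p=j$ this is a contradiction.

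For Point~2, let both clocks read only non-decreasing words over $\{0,\dots,2m\}$. The clock $C$ stores the last letter and, if that letter is odd, its number of occurrences, which may not exceed $n+1$. The clock $C'$ does the same with `even' in place of `odd'. By Lemma~\ref{l.test}, we may apply Lemma~\ref{l.loop} to
\[
w=0^{n+1}\,1^{n+1}\cdots(2m)^{n+1}.
\]
After each of the $n+1$ occurrences of $p$, the clock that does not count $p$ is in the same state. At two of these times the marked states coincide. The closed walk between them is the required $\gamma_p$.
\end{proof}

\end{document}
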